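\documentclass[preprint,11pt]{elsarticle}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}

\begin{document}

\begin{frontmatter}

\title{Bernstein type inequalities without a variance window\\ for self-normalized martingales of finite order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fan and Wang proved Bernstein type inequalities for self-normalized martingales on the event that the normalizer stays in a window $[b,bM]$. Their bounds grow with $M$, and for general martingales this cannot be avoided. We show that one may take $M=\infty$ for martingales of order $d$, that is, for sums of functions of at most $d$ independent variables each. The exponential factor is unchanged, and the price is a polynomial that depends only on $d$. For differences heavy on left, the worst $(1-\delta)$-quantile of the self-normalized martingale is of exact order $\sqrt{d+\ln(1/\delta)}$. It is asymptotic to the Gaussian quantile precisely when $d=o(\ln(1/\delta))$. We give applications to polynomial chaos, U-statistics, t-statistics and autoregressive processes with an arbitrary root.
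\end{abstract}

\begin{keyword} martingales; self-normalized processes; exponential inequalities; polynomial chaos; autoregressive processes
\MSC Primary 60G42; 60E15; Secondary 62M10
\end{keyword}

\end{frontmatter}

\section{Introduction}

Let $\xi_1,\dots,\xi_n$ be independent symmetric random variables, and put $S_n=\sum_{i=1}^n\xi_i$ and $[S]_n=\sum_{i=1}^n\xi_i^2$. Conditioning on their absolute values, as in Efron \cite{E69}, gives for all $x>0$,
\begin{equation}\label{efron}
\PP\bigg(\frac{S_n}{\sqrt{[S]_n}}\ge x\bigg)\le\exp\Big\{-\frac{x^2}{2}\Big\}.
\end{equation}
This bound involves neither $n$ nor the size of $[S]_n$.

For martingales the situation is different. Suppose that the $\xi_i\ge-1$ are martingale differences, and let $\langle S\rangle_n$ be the conditional variance of $S_n$. Adapting a method of Liptser and Spokoiny \cite{LS00}, Fan and Wang \cite{FW18} obtained the following inequalities: for all $x,b>0$ and $M\ge1$,
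\begin{eqnarray}
\PP\bigg(\frac{S_n}{\sqrt{[S]_n}}\ge x,\ b\le\sqrt{[S]_n}\le bM\bigg)&\le& C_{x,M}\exp\Big\{-\frac{x^2}{2(1+x/b)}\Big\},\label{fw1}\\
\PP\bigg(\frac{S_n}{\sqrt{\langle S\rangle_n}}\le -x,\ b\le\sqrt{\langle S\rangle_n}\le bM\bigg)&\le& C_{x,M}\exp\Big\{-\frac{x^2}{2(1+x/(3b))}\Big\},\label{fw2}
\end{eqnarray}
where $C_{x,M}=\sqrt e\,(1+2(1+x)\ln M)$. Some dependence on $M$ is necessary. By the law of the iterated logarithm, a simple random walk can be stopped so that either probability tends to $1$ as $M,n\to\infty$.

Other bounds for self-normalized martingales pay in other ways. De la Pe\~na, Klass and Lai \cite{DKL04} add the mean of the normalizer to the normalizer, as do Kuzborskij and Szepesv\'ari \cite{KS19} for functions of independent variables. The boundaries of Howard et al.\ \cite{HRMS21} contain an iterated logarithm of the variance. Recently, Chen et al.\ \cite{CQRZ26} proved the scale invariant bound
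\begin{equation}\label{chen}
\EE\exp\Big\{\frac{S_n^2}{4[S]_n}\Big\}\le\sqrt e\,n
\end{equation}
for differences that are predictable multiples of independent signs. They also showed that $\EE[S_n^2/[S]_n]$ can be of order $\ln n$.

Fan and Wang apply (\ref{fw2}) to the martingale $\sum_kX_{k-1}\varepsilon_k$ of an autoregressive process, and their result inherits the window. However, this martingale is a quadratic form in independent variables, which is very far from a stopped random walk. This suggests the following question. \emph{Is the window still needed when $S_n$ is built from interactions of at most $d$ independent variables?}

For polynomials in log-concave variables, the small ball inequality of Carbery and Wright \cite{CW01} could be used to locate $[S]_n$ in a window. No such estimate holds in general. Even for a quadratic form in random signs, the likely values of $\ln[S]_n$ may be arbitrarily far apart.

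We prove that the window can nevertheless be removed, for arbitrary independent variables and arbitrary interactions. In (\ref{fw1}) and (\ref{fw2}) we take $M=\infty$ and replace $C_{x,M}$ by a polynomial in $x$ that depends only on $d$. With the same polynomial, (\ref{efron}) extends to every chaos of order $d$, so that the factor $n$ of (\ref{chen}) disappears. The main step is to show that, given several independent copies of each variable, the law of $\ln[S]_n$ is carried by few short intervals, although these may lie anywhere.

Section 2 contains the main results and Section 3 the applications. All proofs are collected in Section 4.

\section{Main results}

Let $Z_1,\dots,Z_n$ be independent random variables with values in arbitrary measurable spaces. Set $\mathcal F_k=\sigma(Z_1,\dots,Z_k)$, with $\mathcal F_0$ trivial, and write $\EE_k=\EE[\,\cdot\,|\mathcal F_k]$. Let $(\xi_k,\mathcal F_k)_{k=1,\dots,n}$ be square integrable martingale differences, and set
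\[
S_n=\sum_{k=1}^n\xi_k,\qquad [S]_n=\sum_{k=1}^n\xi_k^2,\qquad \langle S\rangle_n=\sum_{k=1}^n\EE_{k-1}\xi_k^2 .
\]
Let $d\ge1$ be an integer. We say that the martingale $S$ has \emph{order $d$} if $S_n$ is a finite sum of square integrable random variables, each of which is a function of at most $d$ of the $Z_i$. Equivalently, every $\xi_k$ is such a sum. Independent sums have order $1$, and quadratic forms have order $2$. An event involving a ratio is always understood to require a positive denominator. Throughout,
\[
K_d(x)=\Big(2+\frac{x^2}{d}\Big)^{50d}.
\]

Our first theorem removes the window from (\ref{fw1}) and (\ref{fw2}).

\begin{theorem}\label{th1}
Suppose that $S$ has order $d$ and that $\xi_k\ge-1$ for all $k$. Then for all $x,b>0$,
\begin{equation}\label{main1}
\PP\bigg(\frac{S_n}{\sqrt{[S]_n}}\ge x,\ \sqrt{[S]_n}\ge b\bigg)\le K_d(x)\exp\Big\{-\frac{x^2}{2(1+x/b)}\Big\},
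\end{equation}
and
\begin{equation}\label{main2}
\PP\bigg(\frac{S_n}{\sqrt{\langle S\rangle_n}}\le -x,\ \sqrt{\langle S\rangle_n}\ge b\bigg)\le K_d(x)\exp\Big\{-\frac{x^2}{2(1+x/(3b))}\Big\}.
\end{equation}
\end{theorem}

Following Bercu and Touati \cite{BT08}, the differences are called heavy on left if $\EE_{k-1}[\min(|\xi_k|,a)\,\mathrm{sign}(\xi_k)]\le0$ for all $k$ and all $a>0$. Conditionally symmetric differences have this property. In the next theorem the lower end of the window disappears too.

\begin{theorem}\label{th2}
Suppose that $S$ has order $d$. Then for all $x>0$,
\begin{equation}\label{main3}
\PP\bigg(\frac{S_n}{\sqrt{([S]_n+2\langle S\rangle_n)/3}}\ge x\bigg)\le K_d(x)\exp\Big\{-\frac{x^2}{2}\Big\}.
\end{equation}
If moreover the differences are heavy on left, then for all $x>0$,
\begin{equation}\label{main4}
\PP\bigg(\frac{S_n}{\sqrt{[S]_n}}\ge x\bigg)\le K_d(x)\exp\Big\{-\frac{x^2}{2}\Big\}.
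\end{equation}
\end{theorem}

The following lower bounds show that the factor in Theorem \ref{th2} must grow exponentially in $d$. They also show that $[S]_n$ cannot be replaced by $\langle S\rangle_n$ in (\ref{main4}), even for conditionally Gaussian differences. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{th3}
(i) For all $d\ge1$ and $x>\sqrt{d-1}$,
\begin{equation}\label{low}
\sup\PP\bigg(\frac{S_n}{\sqrt{[S]_n}}\ge x\bigg)\ge\frac1e\Big(1-\Phi\big(\sqrt{x^2-d+1}\,\big)\Big),
\end{equation}
where the supremum is over all $n$ and all martingales of order $d$ whose differences are predictable multiples of independent symmetric signs.

(ii) For every $x>0$ there is a martingale of order $2$, with conditionally Gaussian differences, such that $\PP\big(S_n/\sqrt{\langle S\rangle_n}\ge x\big)\ge1/5$.
\end{theorem}

The martingales in (i) satisfy $[S]_n=\langle S\rangle_n$, so (\ref{low}) applies to both (\ref{main3}) and (\ref{main4}). Its right-hand side is at least a constant multiple of $(1+x)^{-1}e^{d/2}e^{-x^2/2}$.

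Let $x_d(\delta)$ be the infimum of those $x$ such that $\PP(S_n/\sqrt{[S]_n}\ge x)\le\delta$ for all $n$ and all martingales of order $d$ with differences heavy on left. The last two theorems determine its size.

\begin{theorem}\label{th4}
There are absolute constants $c_1,c_2>0$ such that for all $d\ge1$ and $0<\delta\le1/10$,
\[
c_1\big(d+\ln(1/\delta)\big)\le x_d(\delta)^2\le c_2\big(d+\ln(1/\delta)\big).
\]
Moreover, if $\delta\to0$ and $d=d(\delta)$, then $x_d(\delta)\sim\sqrt{2\ln(1/\delta)}$ if and only if $d=o(\ln(1/\delta))$.
\end{theorem}

The constant $50$ is not optimized and is too large for numerical use. We do not know whether $K_d(x)$ can be reduced to $C^d(1+x)^C$ with an absolute constant $C$.

\section{Applications}

\subsection{Polynomial chaos and U-statistics}

The next result extends (\ref{efron}) from sums to multilinear polynomials. Like (\ref{efron}), it needs no moments.

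\begin{theorem}\label{th31}
Let $\varepsilon_1,\dots,\varepsilon_n$ be independent symmetric random variables, and let $Q=\sum_Ta_T\prod_{i\in T}\varepsilon_i$, where $a_T\in\mathbb R$ and $T$ runs over the subsets of $\{1,\dots,n\}$ with $1\le|T|\le d$. Denote by $Q_k$ the sum of the terms with $\max T=k$. Then for all $x>0$,
\[
\PP\bigg(\frac{|Q|}{\sqrt{\sum_kQ_k^2}}\ge x\bigg)\le2K_d(x)\exp\Big\{-\frac{x^2}2\Big\}.
\]
\end{theorem}

Without symmetry one can use (\ref{main3}). It applies to $S_n=U_n-\EE U_n$ for every U-statistic $U_n$ with a square integrable kernel of $d$ arguments, degenerate or not. For comparison, a degenerate U-statistic divided by its standard deviation has in general a tail no better than $\exp\{-cx^{2/d}\}$, even when the kernel is bounded; see Gin\'e, Lata{\l}a and Zinn \cite{GLZ00}.

\subsection{Student's t-statistics}

Let $n\ge2$, and let $T_n$ be Student's statistic of $\xi_1,\dots,\xi_n$. Put $x_n=x\sqrt{n/(n+x^2-1)}$. By Efron's identity \cite{E69}, $\{T_n\ge x\}=\{S_n/\sqrt{[S]_n}\ge x_n\}$. Hence (\ref{main1}) gives at once a version of Theorem 3.2 of \cite{FW18} with $M=\infty$.

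\begin{theorem}\label{th32}
Under the assumptions of Theorem \ref{th1}, for all $x,b>0$,
\[
\PP\big(T_n\ge x,\ \sqrt{[S]_n}\ge b\big)\le K_d(x_n)\exp\Big\{-\frac{x_n^2}{2(1+x_n/b)}\Big\}.
\]
\end{theorem}

\subsection{Autoregressive processes}

Let $X_k=\theta X_{k-1}+\varepsilon_k$ for $k\ge1$, where $X_0,\varepsilon_1,\varepsilon_2,\dots$ are independent and the law of $X_0$ is arbitrary. The least-squares estimator is $\hat\theta_n=\sum_{k=1}^nX_{k-1}X_k/\sum_{k=1}^nX_{k-1}^2$.

\begin{theorem}\label{th33}
Let $\theta\in\mathbb R$, $n\ge1$ and $x>0$.

(i) Suppose that $\EE\varepsilon_k=0$, $\EE\varepsilon_k^2\le\sigma^2$ and $|\varepsilon_k|\le C$ for all $k$, with $C>0$. Put $\tau^2=(C^2+2\sigma^2)/3$. Then
\[
\PP\bigg(|\hat\theta_n-\theta|\Big(\sum_{k=1}^nX_{k-1}^2\Big)^{1/2}\ge\tau x\bigg)\le2K_2(x)\exp\Big\{-\frac{x^2}2\Big\}.
\]

(ii) Suppose only that every $\varepsilon_k$ is symmetric. Then
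\[
\PP\bigg(\frac{\big|\sum_{k=1}^nX_{k-1}(X_k-\theta X_{k-1})\big|}{\big(\sum_{k=1}^nX_{k-1}^2(X_k-\theta X_{k-1})^2\big)^{1/2}}\ge x\bigg)\le2K_2(x)\exp\Big\{-\frac{x^2}2\Big\}.
\]
\end{theorem}

Theorem 3.4 of \cite{FW18} requires $|\theta|<1$ and a window, and it deteriorates as $|\theta|\to1$. Sarkar and Rakhlin \cite{SR19} allow explosive roots, but their noise has a bounded density and their bounds depend on $\theta$. In Theorem \ref{th33} a single bound covers all roots and all sample sizes, and the noise may be discrete and heteroscedastic.

\section{Proofs of Theorems}

\subsection{Preliminary lemmas}

A function from a product space to a normed space is said to have order $d$ if it is a finite sum of functions of at most $d$ coordinates each. We write $\ZZ_m$ for the integers modulo $m$.

The first lemma is a crude version, for seminorms, of a lemma of Goemans on subset sums; see \cite{R92}.

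\begin{lemma}\label{le1}
Let $\|\cdot\|$ be a seminorm on $\mathbb R^D$, and let $m\ge2$. As $v$ runs over the points of $\{0,1\}^D$ with $\|v\|>0$, the integer $\lfloor m\ln\|v\|\rfloor$ takes at most $2mD^3$ values.
\end{lemma}
Proof. Choose a basis $v_1,\dots,v_D\in\{0,1\}^D$ successively, taking for $v_i$ a point of least seminorm outside the span of $v_1,\dots,v_{i-1}$. Then $\|v_1\|\le\dots\le\|v_D\|$. Write a nonzero $v\in\{0,1\}^D$ as $v=\sum_{l\le i}c_lv_l$ with $c_i\ne0$. By the choice of $v_i$, we have $\|v\|\ge\|v_i\|$. The determinant of the basis is a nonzero integer, so Cramer's rule gives $|c_l|\le D!$. Thus
\[
\|v_i\|\le\|v\|\le D\cdot D!\,\|v_i\| .
\]
Since $\ln(D\cdot D!)\le D^2$, each $i$ accounts for at most $mD^2+2\le2mD^2$ values. \hfill\qed

\medskip
The second lemma is a small set form of hypercontractivity. We prove it through the duality with entropy described in \cite{CC09}.

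\begin{lemma}\label{le2}
Let $(U_k,U_k')$, $k=1,\dots,n$, be i.i.d.\ pairs whose components are uniform on $\ZZ_m$. Suppose that their joint density $\kappa$ with respect to the uniform law on $\ZZ_m^2$ satisfies $|\kappa-1|\le\rho$. Then for every nonempty $A\subset\ZZ_m^n$,
\[
\PP(U\in A,\ U'\in A)\le\PP(U\in A)^{2-2\rho}.
\]
\end{lemma}
Proof. The case $\rho\ge1$ is trivial, so let $s=1-\rho>0$. We claim that for $f,g\ge0$,
\begin{equation}\label{hyp}
\EE\big[f(U_1)^sg(U_1')^s\big]\le\big(\EE f(U_1)\big)^s\big(\EE g(U_1')\big)^s .
\end{equation}
We may assume that $f$ and $g$ are positive with mean $1$. Let $c$ be the left-hand side of (\ref{hyp}), let $P$ be the law of $(U_1,U_1')$, and define $Q$ by $dQ=c^{-1}f^sg^s\,dP$. Denote by $f_1,g_1$ the densities of the two marginals of $Q$, and by $H_1,H_2$ their relative entropies, all with respect to the uniform law. Gibbs' inequality gives $\EE_Q\ln f\le H_1$ and $\EE_Q\ln g\le H_2$. So the relative entropy of $Q$ with respect to $P$ satisfies
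\[
H(Q|P)=s\,\EE_Q\ln f+s\,\EE_Q\ln g-\ln c\le s(H_1+H_2)-\ln c .
\]
On the other hand, the variational formula for entropy gives
\[
H(Q|P)\ge H_1+H_2-\ln\EE_P[f_1g_1].
\]
Both marginals of $\kappa-1$ vanish. Integrating with respect to the uniform law and using Pinsker's inequality, we get
\[
\EE_P[f_1g_1]-1=\int(\kappa-1)(f_1-1)(g_1-1)\le2\rho\sqrt{H_1H_2}\le\rho(H_1+H_2).
\]
Hence $H(Q|P)\ge s(H_1+H_2)$. It follows that $c\le1$, which is (\ref{hyp}). Applying (\ref{hyp}) to one coordinate after another extends it to functions of $U$ and $U'$. Finally, take $f=g=\mathbf 1_A$. \hfill\qed

\medskip
The next lemma is the main step. It restricts the function to a random subgrid of low dimension, where Lemma \ref{le1} applies. Grouping coordinates into random blocks is a device of Peres \cite{P04}, and hypercontractivity was used to sample by random subcubes in \cite{ABPSS24}.

\begin{lemma}\label{le3}
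Let $m\ge2$, and let $F$ be a function of order $d$ on $\ZZ_m^n$. For $j\in\ZZ$, let $w_j$ be the uniform measure of the set
$A_j=\{F\ne0,\ \lfloor m\ln\|F\|\rfloor=j\}$. Then for all $u\ge22d$,
\[
\sum_{j\in\ZZ}\min(w_j,e^{-u})\le2\Big(\frac{2mu}{d}\Big)^{11d}e^{-u}.
\]
\end{lemma}
Proof. Fix $L\ge d$, and let $N(L)$ be the number of $j$ with $w_j\ge e^{-L}$. Put $B=\lceil m^2L^2/d\rceil$, so that $d\le B\le2m^2L^2/d$. Choose $z_1,\dots,z_n$ uniformly in $\ZZ_m$ and $\beta_1,\dots,\beta_n$ uniformly in $\{1,\dots,B\}$, all independently. Define a random map $\pi:\ZZ_m^B\to\ZZ_m^n$ by
\[
\pi(y)_k=z_k+y_{\beta_k},\qquad k=1,\dots,n.
\]

We first show that the range of $\pi$ meets few of the sets $A_j$. The function $F\circ\pi$ has order $d$. So $F(\pi(y))=\Lambda v(y)$ for some linear map $\Lambda$, where $v(y)\in\{0,1\}^D$ lists the indicators $\mathbf 1_{\{y_T=t\}}$ for all $T\subset\{1,\dots,B\}$ with $|T|=d$ and all $t\in\ZZ_m^T$. Here
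\[
D=\binom Bd m^d\le\Big(\frac{2e\,m^3L^2}{d^2}\Big)^d .
\]
By Lemma \ref{le1} for the seminorm $\|\Lambda v\|$, the range of $\pi$ always meets at most $2mD^3$ of the sets $A_j$.

Next we show that it has a fair chance to meet each large $A_j$. Suppose that $w_j\ge e^{-L}$, and let $Y$ be the proportion of $y\in\ZZ_m^B$ with $\pi(y)\in A_j$. Then $\EE Y=w_j$. Moreover,
$\EE Y^2=\PP(\pi(y)\in A_j,\ \pi(y')\in A_j)$, where $y,y'$ are uniform and independent of each other and of $\pi$. Given $y$ and $y'$, the pairs $(\pi(y)_k,\pi(y')_k)$ are i.i.d.\ with uniform marginals and density $\kappa(a,a')=m\nu(a'-a)$. Here $\nu$ is the empirical law of the $B$ differences $y_i'-y_i$. With $\rho=\max_a|m\nu(a)-1|$, Lemma \ref{le2} yields
\[
\EE Y^2\le\EE\,w_j^{2-2\rho}\le w_j^2\,\EE e^{2L\rho}.
\]
The differences $y_i'-y_i$ are independent and uniform. By Hoeffding's lemma,
\[
\EE e^{2L\rho}\le\sum_{a\in\ZZ_m}\sum_{\pm}\EE e^{\pm2Lm(\nu(a)-1/m)}\le2m\exp\Big\{\frac{L^2m^2}{2B}\Big\}\le2me^{d/2}.
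\]
Therefore $\PP(Y>0)\ge(\EE Y)^2/\EE Y^2\ge e^{-d/2}/(2m)$.

Summing over $j$ and comparing the two estimates, we obtain
\[
N(L)\le4m^2e^{d/2}D^3\le\Big(\frac{2mL}{d}\Big)^{11d},
\]
because $4\sqrt e\,(2e)^3<2^{11}$. For $L\ge u\ge22d$ we have $L^{11d}\le u^{11d}e^{(L-u)/2}$. Hence
\[
\sum_j\min(w_j,e^{-u})=\int_u^\infty N(L)e^{-L}\,dL\le2\Big(\frac{2mu}{d}\Big)^{11d}e^{-u},
\]
as claimed. \hfill\qed

\medskip
Lemma \ref{le3} is false for general product measures, since a single coordinate can spread $\ln\|F\|$ arbitrarily. To get around this we condition on $m$ copies of each variable, in the spirit of the exchangeable priors of Catoni \cite{C07}.

\begin{lemma}\label{le4}
Let $m\ge2$, let $F$ have order $d$, and suppose that $V=\|F(Z_1,\dots,Z_n)\|^2$ is measurable. On $\{V>0\}$ set $J=\lfloor m\ln\sqrt V\rfloor$. For each $j\in\ZZ$, let $G_{j,1},\dots,G_{j,n}$ be positive adapted random variables with $\EE_{k-1}G_{j,k}\le1$, and put
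\[
W_j=\prod_{k=1}^n\frac{m\,G_{j,k}}{m-1+G_{j,k}} .
\]
Then for all $u\ge22d$,
\[
\PP\big(V>0,\ W_J\ge2e^u\big)\le4\Big(\frac{2mu}{d}\Big)^{11d}e^{-u}.
\]
\end{lemma}
Proof. Let $\mathbf Z=(Z_k^i)_{k\le n,\,i\in\ZZ_m}$ be an array of independent variables, with $Z_k^i$ distributed as $Z_k$. Let $I=(I_1,\dots,I_n)$ be uniform on $\ZZ_m^n$ and independent of $\mathbf Z$. We may realize $Z=(Z_1,\dots,Z_n)$ as $Z_k=Z_k^{I_k}$. Regarding $G_{j,k}$ as a function of $Z_1,\dots,Z_k$, define
\[
\overline G_{j,k}=\frac1m\sum_{i\in\ZZ_m}G_{j,k}(Z_1,\dots,Z_{k-1},Z_k^i),\qquad R_j=\prod_{k=1}^n\frac{G_{j,k}}{\overline G_{j,k}} .
\]

First condition on $\mathbf Z$. The variable $\overline G_{j,k}$ is the conditional mean of $G_{j,k}$ given $\mathbf Z$ and $I_1,\dots,I_{k-1}$. Thus $\EE[R_j|\mathbf Z]=1$, and Markov's inequality gives
\[
\PP(V>0,\ J=j,\ R_j\ge e^u\,|\,\mathbf Z)\le\min(w_j,e^{-u}),\qquad w_j=\PP(V>0,\ J=j\,|\,\mathbf Z).
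\]
For fixed $\mathbf Z$, the vector $F(Z)$ is a function of order $d$ of $I\in\ZZ_m^n$. By Lemma \ref{le3},
\begin{equation}\label{ghost}
\PP(V>0,\ R_J\ge e^u)\le2\Big(\frac{2mu}{d}\Big)^{11d}e^{-u}.
\end{equation}

Now condition on $(Z,I)$ instead. The unselected entries of the array remain independent and keep their laws. So $\overline G_{j,1},\dots,\overline G_{j,n}$ are conditionally independent, and the conditional mean of $\overline G_{j,k}$ is at most $(G_{j,k}+m-1)/m$. Consequently,
\[
\EE\Big[\frac{W_j}{R_j}\,\Big|\,Z,I\Big]=\prod_{k=1}^n\frac{m\,\EE[\overline G_{j,k}|Z,I]}{m-1+G_{j,k}}\le1 .
\]
Since $J$ and $W_J$ are functions of $Z$, we get $\PP(R_J\ge W_J/2\,|\,Z,I)\ge1/2$ on $\{V>0\}$. The probability in the lemma is therefore at most twice the probability in (\ref{ghost}). \hfill\qed

\medskip
It remains to choose the factors $G_{j,k}$. We treat four cases together, one for each inequality.
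\[
\begin{array}{c|c|c|c|c}
\text{inequality}&\text{assumption}&\zeta_k&q_k&c\\ \hline
(\ref{main1})&\xi_k\ge-1&\xi_k&\xi_k^2&1\\
(\ref{main2})&\xi_k\ge-1&-\xi_k&\EE_{k-1}\xi_k^2&1/3\\
(\ref{main3})&\text{none}&\xi_k&(\xi_k^2+2\EE_{k-1}\xi_k^2)/3&0\\
(\ref{main4})&\text{heavy on left}&\xi_k&\xi_k^2&0
\end{array}
\]
In each case put $S'=\sum_k\zeta_k$, $V=\sum_kq_k$ and $\psi(\lambda)=\lambda^2/(2(1-c\lambda))$.

\begin{lemma}\label{le5}
Let $m\ge200$ and $\lambda>0$ with $c\lambda<1$. In each of the four cases there are positive adapted $G_1,\dots,G_n$ with $\EE_{k-1}G_k\le1$ such that, on $\{S'\ge0\}$,
\begin{equation}\label{factor}
\sum_{k=1}^n\ln\frac{m\,G_k}{m-1+G_k}\ge\Big(1-\frac1m\Big)\lambda S'-\Big(1+\frac{120}m\Big)\psi(\lambda)V .
\end{equation}
\end{lemma}
Proof. We use three known facts.
\begin{itemize}
\item If $y\ge-1$ and $0\le\lambda<1$, then $\exp\{\lambda y+(\lambda+\ln(1-\lambda))y^2\}\le1+\lambda y$; see \cite{FGL15} or the proof of Lemma 4.1 in \cite{FW18}.
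\item For all real $y$, $\exp\{y-y^2/6\}\le1+y+y^2/3$; see Delyon \cite{D09}.
\item If $\xi$ is heavy on left and $\lambda\ge0$, then $\EE\exp\{\lambda\xi-\lambda^2\xi^2/2\}\le1$; see \cite{BT08}.
\end{itemize}

In the cases (\ref{main1}), (\ref{main3}) and (\ref{main4}), take $G_k=\exp\{\lambda\xi_k-\psi(\lambda)q_k\}$. The three facts give $\EE_{k-1}G_k\le1$ in these three cases respectively. For the first we also use $-\lambda-\ln(1-\lambda)\le\lambda^2/(2(1-\lambda))$. In all three cases $\psi(\lambda)q_k\ge\lambda^2\xi_k^2/6$, so the second fact shows that
\[
G_k-1\le\lambda\xi_k+\lambda^2\xi_k^2/3\le\lambda\xi_k+2\psi(\lambda)q_k .
\]
Now (\ref{factor}) follows from
\[
\ln\frac{m\,G_k}{m-1+G_k}=\ln G_k-\ln\Big(1+\frac{G_k-1}{m}\Big)\ge\ln G_k-\frac{G_k-1}m .
\]

In the case (\ref{main2}) we have $\zeta_k\le1$ and $\lambda<3$. For $t\le3$ define $\phi(t)=(m-1)e^t/(m-e^t)$. Then $\phi(0)=1$ and $m\phi(t)/(m-1+\phi(t))=e^t$. Since $e^t<21$ and $m\ge200$,
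\[
\phi''(t)=e^t\,\frac{m(m-1)(m+e^t)}{(m-e^t)^3}\le e^t\,\frac{1+21/m}{(1-21/m)^3}\le\Big(1+\frac{120}m\Big)e^t .
\]
By Taylor's formula, $\phi(t)\le1+\phi'(0)t+(1+120/m)(e^t-1-t)$. As in Freedman \cite{F75}, the bound $\zeta_k\le1$ implies
\[
e^{\lambda\zeta_k}-1-\lambda\zeta_k\le(e^\lambda-1-\lambda)\zeta_k^2\le\psi(\lambda)\zeta_k^2 .
\]
Hence $\EE_{k-1}\phi(\lambda\zeta_k)\le1+\gamma_k$, where $\gamma_k=(1+120/m)\psi(\lambda)q_k$ is predictable. Take $G_k=e^{-\gamma_k}\phi(\lambda\zeta_k)$. Then $\EE_{k-1}G_k\le1$, and
\[
\frac{m\,G_k}{m-1+G_k}\ge e^{-\gamma_k}\frac{m\,\phi(\lambda\zeta_k)}{m-1+\phi(\lambda\zeta_k)}=e^{\lambda\zeta_k-\gamma_k},
\]
which gives (\ref{factor}). \hfill\qed

\subsection{Proof of Theorems \ref{th1} and \ref{th2}}

We first check that Lemma \ref{le4} applies to $V$. In each case $V=\alpha[S]_n+\alpha'\langle S\rangle_n$ with $\alpha,\alpha'\ge0$. Write $\xi_k=h_k(Z_1,\dots,Z_k)$, where $h_k$ is a finite sum of square integrable functions of at most $d$ coordinates. Let $\mu_k$ be the law of $Z_k$, and define
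\[
F(z)=\Big(\sqrt\alpha\,h_k(z_1,\dots,z_k),\ \sqrt{\alpha'}\,h_k(z_1,\dots,z_{k-1},\cdot\,)\Big)_{k\le n}\in\bigoplus_{k=1}^n\big(\mathbb R\oplus L^2(\mu_k)\big).
\]
By Fubini's theorem, the section of each summand of $h_k$ lies in $L^2(\mu_k)$ outside a null set, on which we replace it by $0$. Then $F$ has order $d$ and $V=\|F(Z)\|^2$ almost surely.

Put
\[
u=\frac{x^2}{2(1+cx/b)},\qquad A=\big\{V>0,\ \sqrt V\ge b,\ S'\ge x\sqrt V\big\}.
\]
When $c=0$ we take $b=0$ and read $cx/b$ as $0$. Since $u\le x^2$, all four inequalities follow from
\begin{equation}\label{goal}
\PP(A)\le\Big(2+\frac ud\Big)^{50d}e^{-u}.
\end{equation}
If $u<200d$, then (\ref{goal}) is trivial, because $50\ln(2+s)\ge s$ on $[0,200]$. So let $u\ge200d$, and choose $m=\lceil u/d\rceil$.

Let $b_j=e^{(j+1)/m}$, so that $e^{-1/m}b_j\le\sqrt V<b_j$ on $\{J=j\}$. If $b_j<b$, then $A\cap\{J=j\}$ is empty, and we set $G_{j,k}=1$. Otherwise let
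\[
\lambda_j=\frac{x}{b_j(1+cx/b)},\qquad\text{so that}\qquad1-c\lambda_j\ge\frac1{1+cx/b},
\]
and let $G_{j,k}$ be given by Lemma \ref{le5} with $\lambda=\lambda_j$. On $A\cap\{J=j\}$ we have
\[
\lambda_jS'\ge\lambda_jx\,e^{-1/m}b_j\ge2u\Big(1-\frac1m\Big),\qquad
\psi(\lambda_j)V\le\frac{\lambda_j^2b_j^2(1+cx/b)}2=u .
\]
By (\ref{factor}), it follows that on $A$,
\[
\ln W_J\ge2u\Big(1-\frac1m\Big)^2-\Big(1+\frac{120}m\Big)u\ge u-\frac{124u}m\ge u-124d .
\]
Apply Lemma \ref{le4} with $u-124d-\ln2\ge22d$ in place of $u$. As $m\le2u/d$, we obtain
\[
\PP(A)\le8e^{124d}\Big(\frac{4u^2}{d^2}\Big)^{11d}e^{-u}\le\Big(\frac ud\Big)^{49d}e^{-u}.
\]
The last step uses $8\cdot4^{11}e^{124}<200^{27}$ and $u/d\ge200$. This proves (\ref{goal}). \hfill\qed

\subsection{Proof of Theorem \ref{th3}}

Chen et al.\ \cite{CQRZ26} obtain their lower bound by raising the stakes geometrically and stopping after a block of plus signs. That stopping rule has a high order. We replace it by one minus the number of earlier successes, which has a low order and acts in the same way whenever there is exactly one success.

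(i) Let $r=d-1$, $y=\sqrt{x^2-r}>0$ and $p=2^r$. Fix an integer $\ell\ge1$ and a number $a>1$. Divide $n=p(r+\ell)$ independent symmetric signs into $p$ consecutive stages, each made of $r$ control signs and $\ell$ ordinary signs. Let $\chi_j$ be the indicator that all control signs of stage $j$ equal $+1$, and put
\[
\omega_j=a^j\Big(1-\sum_{i<j}\chi_i\Big).
\]
The differences of stage $j$ are its control signs multiplied by $\omega_j$ and its ordinary signs multiplied by $\omega_jy/\sqrt\ell$. Each $\chi_i$ depends on $r$ signs, so this martingale has order $d$.

Let $E_j$ be the event that $\chi_j=1$ and $\chi_i=0$ for all $i\ne j$. These events are disjoint, and
\[
\sum_{j=1}^p\PP(E_j)=\Big(1-\frac1p\Big)^{p-1}\ge\frac1e .
\]
On $E_j$ we have $\omega_i=a^i$ for $i\le j$ and $\omega_i=0$ for $i>j$. Let $N_j$ be the sum of the ordinary signs of stage $j$, divided by $\sqrt\ell$. It is independent of $E_j$. On $E_j$,
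\[
\lim_{a\to\infty}\frac{S_n}{\sqrt{[S]_n}}=\frac{r+yN_j}{\sqrt{r+y^2}},
\]
and this limit exceeds $x$ when $N_j>y$. The supremum in (\ref{low}) is therefore at least $e^{-1}\PP(N_1>y)$. Letting $\ell\to\infty$ gives (\ref{low}).

(ii) Let the $Z_k$ be standard normal, and put $q=1-\Phi(x)$, $n=\lfloor1/q\rfloor\ge2$ and
\[
\xi_k=a^k\Big(1-\sum_{i<k}\mathbf 1_{\{Z_i>x\}}\Big)Z_k .
\]
This martingale has order $2$. With probability $nq(1-q)^{n-1}\ge2/(3e)$, exactly one $Z_j$ exceeds $x$. In that case $S_n/\sqrt{\langle S\rangle_n}\to Z_j>x$ as $a\to\infty$. Since $2/(3e)>1/5$, Fatou's lemma shows that every large $a$ will do. \hfill\qed

\subsection{Proof of Theorem \ref{th4}}

For each $\eta\in(0,1/2)$ there is a constant $C_\eta$ such that $50\ln(2+s)\le C_\eta+\eta s$ for all $s\ge0$. Hence $K_d(x)\le\exp\{C_\eta d+\eta x^2\}$, and (\ref{main4}) gives
\[
x_d(\delta)^2\le\frac{\ln(1/\delta)+C_\eta d}{1/2-\eta}.
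\]
Define $y_\delta$ by $1-\Phi(y_\delta)=e\delta$. For $\delta\le1/10$ we have $y_\delta\ge1/2$, and $y_\delta^2\sim2\ln(1/\delta)$ as $\delta\to0$. By (\ref{low}),
\[
x_d(\delta)^2\ge d-1+y_\delta^2 .
\]
Both assertions follow from these two bounds, since $\eta$ is arbitrary. \hfill\qed

\subsection{Proof of Theorems \ref{th31} and \ref{th33}}

For Theorem \ref{th31}, condition on $|\varepsilon_1|,\dots,|\varepsilon_n|$. We may then write $\varepsilon_k=|\varepsilon_k|Z_k$ with independent symmetric signs $Z_k$. The $Q_k$ become the bounded, conditionally symmetric differences of a martingale of order $d$. Apply (\ref{main4}) to $Q$ and to $-Q$.

For Theorem \ref{th33}, condition on $X_0$ and set
\[
\xi_k=X_{k-1}\varepsilon_k=\theta^{k-1}X_0\,\varepsilon_k+\sum_{i=1}^{k-1}\theta^{k-1-i}\varepsilon_i\varepsilon_k .
\]
Part (ii) is then Theorem \ref{th31} with $d=2$. In part (i), the $\xi_k$ are the differences of a martingale of order $2$, and
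\[
\hat\theta_n-\theta=\frac{S_n}{\sum_{k=1}^nX_{k-1}^2},\qquad\frac{[S]_n+2\langle S\rangle_n}{3}\le\tau^2\sum_{k=1}^nX_{k-1}^2 .
\]
On the event in (i) we have $S_n\ne0$, so $[S]_n>0$ and $|S_n|\ge x\sqrt{([S]_n+2\langle S\rangle_n)/3}$. Applying (\ref{main3}) to $S$ and to $-S$ finishes the proof. \hfill\qed

\end{document}
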